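\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{obs}{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\QQ}{\mathsf{Q}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\Large\bf First-Order Euler Approximation of the Optimal Value for Almost All Smooth Vector-Impulsive Problems with Polyhedral Control Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} {\it We study Euler's method for an impulsive Mayer problem in which the state is confined to a ball of $\R^n$ and the nonnegative control measure has no bound on its mass. The vector fields are smooth, the drift is affine in the ordinary control, the control sets are polyhedral with nonempty interior, and there are at least two impulsive channels. The cost is Lipschitz, and the initial set is closed, convex and meets the open ball. For almost all vector fields, in the sense of Gaussian measures, we prove that $N$ steps of length at most $h$ give the optimal value with error $O(h+(Nh)^{-1/n})$. If moreover the problem has a solution, the error is $O(h)$ as soon as $Nh$ exceeds a constant. No controllability, commutativity, coercivity or inward-pointing condition is assumed. The order in $h$ is optimal, and for exceptional vector fields the method converges to a wrong value.}

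\section{Introduction}

This paper is about the accuracy of Euler's method for the problem of minimizing $f^0(x(0),x(T))$ over the trajectories of $dx=f(x,u)dt+g(x)d\Omega$ that stay in a ball, where $\Omega$ is a nonnegative vector impulsive control. Porto, Silva and Silva \cite{PSS} reparametrize this problem and apply Polak's consistent approximations \cite{Polak} to it. They assume controllability and uniform Lipschitz bounds on the discrete graph completions, and they study sequences of discrete minimizers that are supposed to converge. Their error bounds compare the exact and the discrete trajectory of one given control. It remains to know whether the computed optimal values converge, and how fast.

There are two obstacles. First, the problem puts no bound on the mass of the measure. The reparametrized interval is therefore arbitrarily long, Gronwall's inequality gives no uniform bound, and a discrete minimizer can accumulate truncation errors in its own favour. Second, a small change of an admissible trajectory may violate the state constraint. The discrete values can indeed converge to a wrong number. We show that this behaviour is exceptional.

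The solution concept comes from \cite{BR} and \cite{SV}. Wolenski and \v{Z}abi\'c \cite{WZ} prove graph convergence of sampled trajectories for a given measure, and Camilli and Falcone \cite{CF} approximate the value function when the variation of the control is bounded. Controls of unbounded variation are studied in \cite{MS}, and the growth of minimizing sequences in \cite{GS}. Normality conditions that exclude a gap between absolutely continuous and impulsive controls are given in \cite{FM} and \cite{MPR}. For ordinary state constrained problems on a fixed interval, Dontchev and Hager \cite{DH} obtain first-order estimates under coercivity and an independence condition on the active constraints.

On unbounded intervals, the closest earlier results concern pseudo-orbits. Colonius and Kliemann \cite{CK} enlarge the control range monotonically. Under their inner pair condition, they show that chain control sets are closures of control sets for all but countably many ranges. Bonatti and Crovisier \cite{BC} show that pseudo-orbits of a $C^1$-generic diffeomorphism connect only points that orbits nearly connect. These results are qualitative.

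Our setting is Assumption \ref{A}: smooth vector fields, a drift affine in $u$, polyhedral control sets with interior, at least two impulsive channels, a closed convex initial set meeting the open ball, and a Lipschitz cost. Let $V$ be the optimal value, and let $V_{h,N}$ be the value obtained with $N$ Euler steps of length at most $h$. Theorem \ref{main} says that, for almost all $(f,g)$,
$$
|V_{h,N}-V|\le C\big(h+(Nh)^{-1/n}\big),\qquad 0<h\le 1,\quad 1\le N\le\infty .
$$
The constant depends on the data, but not on the number of steps. If the problem has a solution, the second term can be dropped once $Nh$ is large, which gives the rate $O(1/N)$. The same theorem bounds by $C\varepsilon^{-n}$ the mass needed for $\varepsilon$-optimality. We do not claim that the exponents involving $n$ are optimal, and we do not treat stationary points.

The main tool is Theorem \ref{shadow}. Near almost every system $F=(f,g)$ it gives a direction $P$ with the following property. An arbitrarily long curve that satisfies the dynamics $F+\sigma P$ and the state constraint up to an error $\sigma$ can be replaced by an admissible trajectory of $F$, moving its endpoints by $O(\sigma)$. The direction $P$ shrinks the control sets and the ball, and adds the double brackets $\sum_j[g_j,[g_j,g_i]]$ to $g_i$. The brackets take care of the singular arcs, where a larger control set does not help. Since the shift $\sigma P$ is linear in the error, the rate follows from Lebesgue's theorem on monotone functions.

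Several ingredients are borrowed. The monotone parameter is the idea of \cite{CK}, and the passage from monotonicity to almost everywhere estimates is in the spirit of \cite{BW}. Our second-order variations are those behind the Goh and generalized Legendre conditions \cite[Chapter 20]{AS}. The counting of jets follows the method of \cite{BK} and \cite{CJT}. We prove the versions that we need.

Section 2 fixes the meaning of consistency and of ``almost all''. Section 3 describes the impulsive system and its variations. In Section 4 we state the problem and show that almost all data are nondegenerate. The approximated problems are defined in Section 5 and compared with the original one in Section 6. The error bounds are in Section 7, and Section 8 concludes.

\section{Theory of Consistent Approximations}

Our costs depend only on the two endpoints of a trajectory. So every problem below consists in minimizing a continuous function over a subset $\mathcal E$ of a fixed compact set of $\R^{2n}$.

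\begin{definition}
Problems with feasible sets $\mathcal E_j$ are consistent with the problem with feasible set $\mathcal E$ if $\mathcal E_j\to\overline{\mathcal E}$ in the sense of Kuratowski.
\end{definition}

This is the epi-convergence required in \cite{Polak}, taken in the space of endpoints. It implies that the values converge, and that cluster points of minimizers are minimizers over $\overline{\mathcal E}$. It is equivalent to $\dist(z,\mathcal E_j)\to\dist(z,\mathcal E)$ for every rational point $z$.

The data will range over a separable Fr\'echet space $\XX$.

\begin{definition}
A property holds for almost all $F\in\XX$ if it holds almost surely for every Gaussian measure on $\XX$ with full support.
\end{definition}

The mean of the measure is arbitrary and its variance may be as small as we like. Such a property therefore holds almost surely after a small random perturbation of any given data.

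Let $\mathbb P$ be such a measure. Its Cameron--Martin space $\mathcal H$ is dense in $\XX$, and translations by elements of $\mathcal H$ preserve the $\mathbb P$-null sets \cite[Chapters 2 and 3]{Bog}.

\begin{lemma}\label{fubini}
Let $\mathcal V\subset\mathcal H$ be a finite-dimensional subspace. A Borel set $\mathcal N$ that meets every translate of $\mathcal V$ in a Lebesgue null set has $\mathbb P(\mathcal N)=0$.
\end{lemma}

\begin{proof}
By Fubini's theorem, $\int_{\mathcal V}\mathbb P(\mathcal N-P)\,dP=0$. Hence $\mathbb P(\mathcal N-P)=0$ for some $P\in\mathcal H$.
\end{proof}

\section{The Impulsive System}

Consider
\begin{equation}\label{imp}
dx=f(x,u)dt+g(x)d\Omega,\quad t\in[0,T],\qquad f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),
\end{equation}
where $x\in\R^n$, $g=(g_1,\dots,g_q)$, and $u$ takes values in a compact convex set $U\subset\R^m$. The impulsive control $\Omega$ consists of a finite measure $\mu$ with values in a closed convex cone $K\subset\R^q_+$, and of a path with velocities in $K$ across each atom of $\mu$.

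\subsection{The Reparametrized System}

Put $d=1+m+q$, and let $F=(f_0,\dots,f_m,g_1,\dots,g_q)$ be the $n\times d$ matrix of the vector fields. Define
$$
\KK=\{\alpha=(\alpha^0,\alpha^0u,w):\alpha^0\ge0,\ u\in U,\ w\in K\},\qquad \ell(\alpha)=\alpha^0+\sum_{i=1}^q w_i,
$$
and $A=\{\alpha\in\KK:\ell(\alpha)=1\}$. We identify $w\in\R^q$ with $(0,0,w)\in\R^d$.

As in \cite{BR}, \cite{WZ} and \cite{PSS}, solutions of \eqref{imp} are understood through graph completion. They are the solutions of
\begin{equation}\label{rep}
\dot y(s)=F(y(s))\alpha(s),\qquad \alpha\in L^\infty([0,S];\KK),\qquad \int_0^S\alpha^0(s)ds=T .
\end{equation}
The original time is $\theta(s)=\int_0^s\alpha^0$, and $\mu$ is the image of $w(s)ds$ under $\theta$. After a change of parameter we may suppose that $\alpha(s)\in A$. We then call $(y,\alpha)$ a {\bf process} of length $S$. Note that $S=T+\|\mu\|$, where $\|\mu\|$ is the total mass.

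\subsection{Second-Order Variations}

We write $[X,Z]=DZ\,X-DX\,Z$, and covectors are rows. Let $x(\cdot)$ solve $\dot x=X_s(x)$ on $[0,1]$, where $X_s=F\alpha(s)$. All fields below are evaluated at $x(s)$. Define $\Phi$ by $\dot\Phi=-\Phi DX_s$, $\Phi(1)=I$, so that $\frac{d}{ds}(\Phi Z)=\Phi[X_s,Z]$ for every field $Z$.

For a bounded $v:[0,1]\to\R^d$, let $z_v$ solve $\dot z=DX_sz+Fv$, $z(0)=0$, and put
$$
\LL v=z_v(1)=\int_0^1\Phi Fv\,ds,\qquad
\QQ(v)=\int_0^1\Phi\Big(\tfrac12D^2X_s(z_v,z_v)+D(Fv)z_v\Big)ds .
$$
By Taylor's formula, the trajectory from $x(0)$ with control $\alpha+\sqrt\delta\,v+\delta v'$ is $x+\sqrt\delta\,z_v+O(\delta)$ uniformly on $[0,1]$, and it ends at
\begin{equation}\label{taylor}
x(1)+\sqrt\delta\,\LL v+\delta\big(\LL v'+\QQ(v)\big)+O(\delta^{3/2}).
\end{equation}
The constants depend only on bounds for $\|F\|_{C^3}$, $\alpha$, $v$ and $v'$.

\begin{lemma}\label{goh}
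Let $\gamma:[0,1]\to\R^d$ be Lipschitz, with $\gamma(0)=\gamma(1)=0$. Put $Z=F\gamma(s)$ and $Z'=F\dot\gamma(s)$. Then
$$
\QQ(\dot\gamma)=\frac12\int_0^1\Phi\big([Z,Z']+[Z,[Z,X_s]]\big)ds+O(\|\gamma\|_{L^1}^2).
$$
\end{lemma}

\begin{proof}
Write $X=X_s$ and $z_{\dot\gamma}=Z+z_1$. Then $\dot z_1=DXz_1+[Z,X]$, so $\sup|z_1|=O(\|\gamma\|_{L^1})$. Up to the stated error,
$$
\QQ(\dot\gamma)=\int_0^1\Phi\big(\tfrac12D^2X(Z,Z)+DZ'Z+DZ'z_1\big)ds .
$$
Integration by parts replaces $DZ'z_1$ by $-DZ[Z,X]$, with an error of the same order. Next, $DZ'Z=\frac12[Z,Z']+\frac12(DZ'Z+DZZ')$, and integration by parts replaces $DZ'Z+DZZ'$ by $-[X,DZ\,Z]$. Expanding the brackets gives
$$
\tfrac12D^2X(Z,Z)-DZ[Z,X]-\tfrac12[X,DZ\,Z]=\tfrac12[Z,[Z,X]],
$$
which completes the proof.
\end{proof}

\section{The Impulsive Optimal Control Problem}

Let $T\ge0$ and $L>0$. Let $B$ and $B'$ be the closed balls of $\R^n$ with centre $0$ and radii $L$ and $L+1$. A process is {\bf admissible} if $y(0)\in\mathcal C$ and $y(s)\in B$ for all $s$. The problem of \cite{PSS}, in reparametrized form, is
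$$
(P_{rep})\qquad \min f^0(y(0),y(S))\quad\text{over admissible processes of any length }S .
$$
The following assumption is in force from now on.

\begin{assumption}\label{A}
a) $F$ belongs to $\XX=C^\infty(B';\R^{n\times d})$.\\
b) $U$ is a polytope with nonempty interior in $\R^m$; the case $m=0$ is allowed. The cone $K\subset\R^q_+$ is polyhedral with nonempty interior, and $q\ge2$.\\
c) $\mathcal C$ is closed and convex, and it meets the interior of $B$.\\
d) $f^0$ is Lipschitz on $B'\times B'$.
\end{assumption}

Only $F$ will vary. We fix $\bar x\in\mathcal C$, $\bar u$, $\bar w$ with $\ell(\bar w)=1$, and $\rho_0>0$, so that the closed balls of radius $\rho_0$ about these points lie in $B$, $U$ and $K$, respectively. We write $\|F\|=\sup\{|F(x)\alpha|:x\in B',\alpha\in A\}$.

Let $V(F)$ be the infimum of $(P_{rep})$. Throughout, an infeasible problem is given the value $M=1+\max_{B'\times B'}|f^0|$. Thus an error smaller than $1$ also means that feasibility is decided correctly. Let $V^r(F)$ be the value when $S\le r$ is required. By weak compactness of the controls, $V^r$ is lower semicontinuous, and it is attained in the feasible case. Hence $V=\inf_{r\in\mathbb N}V^r$ is a Borel function.

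Let $a_1,\dots,a_J$ be the vertices of the polytope $A$. Each has the form $(1,u,0)$ or $(0,0,w)$. A {\bf weighted arc} is a solution $x:[0,1]\to B$ of $\dot x=F(x)\alpha$, together with measurable weights $\omega_i\ge0$ such that $\sum\omega_i=1$ and $\alpha=\sum\omega_ia_i$. We associate with it the subspaces
$$
\mathcal A(s)=\mathrm{span}\{a_i:\omega_i(s)>0\},\qquad
H(s)=\begin{cases}\{\beta\in\R^d:\beta^0=0\}&\text{if }\alpha^0(s)>0,\\ \R^q&\text{if }\alpha^0(s)=0.\end{cases}
$$
Define the matrix field $Y$ by
$$
Y\alpha=\sum_{j=1}^q[g_j,[g_j,gw]].
$$

\begin{definition}
A nonzero solution $p$ of $\dot p=-pD(F\alpha)$ along a weighted arc is a critical covector if, for almost every $s$,
\begin{itemize}
\item[(C1)] $pF\beta=0$ for $\beta\in H(s)$;
\item[(C2)] if $|x(s)|<L$, then $p[F\beta,F\beta']=0$ for $\beta,\beta'\in\mathcal A(s)$;
\item[(C3)] if $|x(s)|<L$, then $p[F\beta,[F\beta,F\alpha(s)]]\ge0$ for $\beta\in\mathcal A(s)$.
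\end{itemize}
We say that $F$ is nondegenerate if $\int_0^1pY\alpha\,ds>0$ for every critical covector of every weighted arc.
\end{definition}

To show that almost all $F$ are nondegenerate, we study four overdetermined systems. Fix $e\ge0$ and independent vectors $\beta_0,\dots,\beta_e\in\R^d$. Put $X_i=F\beta_i$ and $X_v=X_0+\sum_{i=1}^ev_iX_i$, and consider
\begin{equation}\label{ham}
\dot x=X_v(x),\qquad \dot p=-pDX_v(x),\qquad p\neq0 .
\end{equation}
The {\bf constraints} are $pX_i=0$ for $1\le i\le e$, together with one of the following.
\begin{itemize}
\item[(a)] $pX_{e+1}=0$, where $X_{e+1}=F\beta_{e+1}$ and $\beta_0,\dots,\beta_{e+1}$ are independent.
\item[(b)] $|x|^2-L^2=0$.
\item[(c)] $e\ge2$, and $p[X_i,X_j]=0$ for $0\le i,j\le e$.
\item[(d)] $e=1$, and $p$ annihilates $X_0$, $X_1$ and their brackets of lengths two and three.
\end{itemize}
We call a smooth function of $t$ flat if it vanishes to infinite order at $t=0$.

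\begin{lemma}\label{formal}
Let $\xi=(x,p):[0,1]\to B\times(\R^n\setminus\{0\})$ be Lipschitz. Suppose that, on a set $E$ of positive measure, the constraints hold and $\dot\xi(s)$ is a positive multiple of the right-hand side of \eqref{ham} for a measurable $v(s)$. Then \eqref{ham} has a solution near $t=0$, with a smooth control and $x(0)\in B$, along which the constraint functions are flat. Moreover, $\dot x$ is either nonzero at $0$ or flat. In case (d), the same alternative holds for $X_0\wedge X_1$.
\end{lemma}

\begin{proof}
Shrink $E$ so that $\dot x$ vanishes everywhere or nowhere on $E$. In case (d), do the same for $X_0\wedge X_1$. Write the right-hand side of \eqref{ham} as $\vec X_0+\sum v_i\vec X_i$.

A relation on $E'\subset E$ is a smooth function $r=(r_0,\dots,r_e)$ of $(x,p)$ such that $r(\xi(s))\cdot(1,v(s))=0$ almost everywhere on $E'$. Choose $E'$ of positive measure and relations $r^1,\dots,r^l$ on $E'$ that are independent at every point of $\xi(E')$, with $l$ as large as possible. Let $s_0\in E'$ be a density point at which these relations hold. Their common kernel is a smooth vector bundle near $\xi(s_0)$. So there is a smooth function $\hat v(x,p)$ with $\hat v(\xi(s_0))=v(s_0)$ and $r^j\cdot(1,\hat v)=0$ near $\xi(s_0)$. Intersect $E'$ with a small interval about $s_0$.

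Let $\mathcal I$ be the space of smooth functions $\psi$ with $\psi(\xi(s))=0$ almost everywhere on $E'$. By the maximality of $l$, every relation $r$ on $E'$ lies in the span of the $r^j$ at $\xi(s)$, for almost every $s\in E'$. Hence $r\cdot(1,\hat v)\in\mathcal I$.

If $\psi\in\mathcal I$, the derivative of $\psi\circ\xi$ vanishes almost everywhere on $E'$, so $(\vec X_0\psi,\dots,\vec X_e\psi)$ is a relation. Therefore the field $\hat X=\vec X_0+\sum\hat v_i\vec X_i$ maps $\mathcal I$ into $\mathcal I$.

The constraint functions belong to $\mathcal I$. So do the components of $X_0\wedge X_1$, if it vanishes on $E$. If $\dot x=0$ on $E$, the rows of $(X_0,\dots,X_e)$ are relations, so the components of $X_{\hat v}$ belong to $\mathcal I$. Otherwise $X_{\hat v}\neq0$ on $\xi(E')$, by continuity. Choose $s_1\in E'$ such that all the iterated $\hat X$-derivatives of these finitely many elements of $\mathcal I$ vanish at $\xi(s_1)$. The integral curve of $\hat X$ through $\xi(s_1)$ is the required solution.
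\end{proof}

Let $k=2n+2d$, and let $\mathcal J$ be the vector space of $k$-jets of maps $\R^n\to\R^{n\times d}$ at a point.

\begin{lemma}\label{codim}
There is a closed semialgebraic set $\Sigma\subset\R^n\times\mathcal J$ of codimension greater than $n$, independent of $F$, such that $(x(0),j^k_{x(0)}F)\in\Sigma$ for every solution as in the conclusion of Lemma \ref{formal}.
\end{lemma}

\begin{proof}
Put $x_0=x(0)$, $p=p(0)$ and $X=X_{v(0)}$. In each case we count independent polynomial equations and subtract the number of parameters. This suffices, because projection and closure do not raise the dimension of a semialgebraic set. For fixed $v(0)$, the jets of $X$ and of the $X_i$, $i\ge1$, are independent variables.

Let $\rho$ be the rank of $(X_0,\dots,X_e)(x_0)$. Let $\nu=e+1-\rho$ be the dimension of its kernel, and let $c=n-\rho$. Matrices of rank $\rho$ have codimension $\nu c$.

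\smallskip
\noindent{\it Case 1: $X(x_0)\ne0$, and $\rho\ge2$ if the type is (c) or (d).}
For types (c) and (d), renumber so that $X_1(x_0)$ is independent of $X(x_0)$. Let $\partial$ and $\partial_i$ be the derivatives in the constant directions $X(x_0)$ and $X_i(x_0)$. Along the solution, the $j$-th derivative of $pZ$ at $0$ is $p\,\mathrm{ad}_X^jZ$ plus a combination of shorter brackets. So, for $2\le l\le k$, each quantity on the left below depends only on the $l$-jets of the fields, and its terms with derivatives of order $l$ are those on the right:
$$
\begin{array}{lll}
 &(pX_i)^{(l)}(0), & p(\partial^lX_i-\partial^{l-1}\partial_iX);\\
\text{(b)}&(|x|^2)^{(l+1)}(0), & 2x_0\cdot\partial^lX;\\
\text{(c)}&(p[X_1,X_2])^{(l-1)}(0), & p\,\partial^{l-1}(\partial_1X_2-\partial_2X_1);\\
\text{(d)}&(p[X_1,[X_1,X]])^{(l-2)}(0),\qquad & p\,\partial^{l-2}\partial_1(\partial_1X-\partial X_1).
\end{array}
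$$
Here $1\le i\le e$, and also $i=e+1$ for type (a).

For each type these are $e+1$ independent linear forms in the derivatives of order $l$. Indeed, the first line can be solved for the variables $p\partial^lX_i$. The remaining form then contains a further free variable, namely $x_0\cdot\partial^lX$, $p\partial^{l-1}\partial_1X_2$ or $p\partial^{l-2}\partial_1^2X$. The system is triangular in $l$, so we have $(e+1)(k-1)$ independent equations. The parameters are the direction of $p$ and $v(0),\dots,v^{(k)}(0)$. The codimension is at least
$$
(e+1)(k-1)-e(k+1)-(n-1)=k-2e-n>n .
$$

\noindent{\it Case 2: type (c) and $\nu\ge2$.}
Suppose first that $pX_0(x_0)=0$. Then the direction of $p$ has $c-1$ parameters. Choose a constant change of basis after which $\nu$ fields $Z$ vanish at $x_0$ and $\rho$ fields $Z'$ are independent there. The equations $p[Z',Z]=pDZ\,Z'=0$ are $\nu\rho$ independent conditions. The codimension is at least $\nu c+\nu\rho-(c-1)=\nu n-c+1>n$.

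We need the possibility $pX_0(x_0)\ne0$ only when Case 1 does not apply. Then $X(x_0)\neq0$ and $\rho=1$. So $X_1,\dots,X_e$ vanish at $x_0$, which has codimension $en>n$.

\smallskip
\noindent{\it Case 3: type (d), $X(x_0)\neq0$ and $\rho=1$.}
Here $n\ge2$, since $pX=0$. Write $X_1(x_0)=bX(x_0)$ and $Z=X_1-bX$. As $X\wedge Z$ is flat, $[X,Z]=DZ\,X$ is parallel to $X$ at $x_0$. Thus $X_0$, $X_1$ and $[X_0,X_1]$ span a line at $x_0$. This has codimension $2(n-1)$, which suffices if $n\ge3$. If $n=2$, then $[X,[X,Z]](x_0)$ also lies on that line. This is a third condition, on $D^2Z(x_0)$.

\smallskip
\noindent{\it Case 4: $\dot x$ is flat and $\nu=1$.}
Now $X(x_0)=0$, and $X_1,\dots,X_e$ are independent at $x_0$. Hence $v-v(0)$ is flat and $p^{(j)}(0)=p(-DX(x_0))^j$. These covectors span a space $\Pi$ of dimension $\pi\ge1$, invariant under $DX(x_0)$. It annihilates the value at $x_0$ of every field in the constraints.

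Fix $v(0)$ and $\Pi$. There are $n$ equations $X(x_0)=0$, $\pi e$ equations on $X_1(x_0),\dots,X_e(x_0)$, and $\pi(n-\pi)$ equations on $DX(x_0)$. There is at least one more, which according to the type restricts $X_{e+1}(x_0)$, $x_0$, $DX_2X_1$ or $D^2X(X_1,X_1)$. There are $e+\pi(n-\pi)$ parameters. The codimension is at least $n+1$.

\smallskip
\noindent{\it Case 5: $\dot x$ is flat and $\nu\ge2$.}
Type (c) is covered by Case 2. For type (d) both fields vanish at $x_0$, which has codimension $2n$. For types (a) and (b), $p$ annihilates $X_0,\dots,X_e$ at $x_0$. Given the values of these fields, $v(0)$ has $\nu-1$ parameters and the direction of $p$ has $c-1\ge0$. The equations $(pX_i)'(0)=-pDX\,X_i=0$, $1\le i\le e$, are $\rho$ conditions on $DX(x_0)$, and (a) or (b) gives one more. The codimension is at least
$$
\nu c+\rho+1-(\nu-1)-(c-1)=n+1+(\nu-2)(c-1)>n .\qedhere
$$
\end{proof}

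\begin{theorem}\label{generic}
Under Assumption \ref{A}, almost all $F\in\XX$ are nondegenerate.
\end{theorem}

\begin{proof}
Let $p$ be a critical covector. Divide $[0,1]$ into finitely many measurable sets, according to which weights are positive and to whether $|x|=L$. Let $E$ be one of these sets, of positive measure. On $E$ the spaces $\mathcal A$ and $H$ are constant.

Put $\chi(\beta)=\beta^0$ if $\alpha^0>0$ on $E$, and $\chi=\ell$ otherwise. Fix a basis $\beta_0,\dots,\beta_e$ of $\mathcal A$ with $\chi(\beta_0)=1$ and $\chi(\beta_i)=0$ for $i\ge1$. Then $\beta_1,\dots,\beta_e\in H$, so $pX_i=0$ on $E$ for $1\le i\le e$, up to a null set. Also $F\alpha=\chi(\alpha)X_v$ with $\chi(\alpha)>0$.

If $H\not\subset\mathcal A$, then (C1) gives constraints of type (a). If $|x|=L$ on $E$, we have type (b). Otherwise $|x|<L$ on $E$, and $\mathcal A$ is $\R^q$ or $\R^d$, so $e\ge1$. If $e\ge2$, then (C2) gives type (c). The only remaining possibility is
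\begin{equation}\label{left}
q=2,\qquad \mathcal A=\R^q,\qquad |x|<L .
\end{equation}

In this case put $b_j=p[g_j,[g_1,g_2]]$. Then $pY\alpha=w_2b_1-w_1b_2$, and $w_2b_1\ge0\ge w_1b_2$ by (C3). Differentiating $p[g_1,g_2]=0$ gives $w_1b_1+w_2b_2=0$ almost everywhere on $E$. Since $w\ne0$, the equation $pY\alpha=0$ forces $b_1=b_2=0$. So either $pY\alpha>0$ almost everywhere on $E$, or we have type (d) on a set of positive measure.

Only finitely many bases have been used. Let $\Sigma$ be the union of the corresponding sets of Lemma \ref{codim}. By Lemma \ref{formal}, $F$ is nondegenerate unless it belongs to the closed set
$$
\mathcal N=\{F:(x,j^k_xF)\in\Sigma\text{ for some }x\in B\}.
$$
Given a Gaussian measure with full support, approximate a basis of the polynomial maps of degree at most $k$ by elements of $\mathcal H$. We obtain a subspace $\mathcal V\subset\mathcal H$ such that $j^k_x:\mathcal V\to\mathcal J$ is an isomorphism for every $x\in B$. For each $F$, the set $\{P\in\mathcal V:F+P\in\mathcal N\}$ is a smooth image of $\Sigma\cap(B\times\mathcal J)$, whose dimension is less than $\dim\mathcal V$. Hence it is Lebesgue null, and Lemma \ref{fubini} applies.
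\end{proof}

\section{Approximated Problems}

Let $0<h\le1$ and $N\in\mathbb N$, and fix a tolerance $\tau\in[0,h]$. The unknowns are $y_0$ and the increments $\Delta_i=(\Delta\theta_i,\Delta\theta_i\,u_i,\Delta\phi_i)\in\KK$, $0\le i<N$. Euler's method reads
$$
y_{i+1}=y_i+F(y_i)\Delta_i=y_i+f(y_i,u_i)\Delta\theta_i+g(y_i)\Delta\phi_i .
$$
The approximated problem is
$$
(P_{rep}^{h,N})\qquad \min f^0(y_0,y_N),\qquad y_0\in\mathcal C,\quad |y_i|\le L+\tau,\quad \ell(\Delta_i)\le h,\quad \sum_i\Delta\theta_i=T .
$$
Its value is $V_{h,N}(F)$. Zero increments are allowed, so $V_{h,N}$ is nonincreasing in $N$. We put $V_{h,\infty}=\inf_NV_{h,N}$. These functions are Borel, for the same reason as $V$. All our estimates are uniform in $\tau$. They cover the exact constraint and, when $Nh\ge1$, the tolerance $1/N$ of \cite{PSS}.

The next notion contains both the exact and the discrete trajectories.

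\begin{definition}
Let $0<\sigma\le1$. A $\sigma$-process of $F$ is a pair $(y,\alpha)$ on an interval $[0,S]$, with $y$ piecewise continuous and $\alpha$ measurable, such that $\alpha(s)\in A$, $\int_0^S\alpha^0=T$, $y(0)\in\mathcal C$, $|y(s)|\le L+\sigma$ and
$$
\sup_{0\le s'-s\le1}\Big|y(s')-y(s)-\int_s^{s'}F(y)\alpha\Big|<\sigma .
$$
\end{definition}

\begin{lemma}\label{short}
a) The polygon of a feasible point of $(P_{rep}^{h,N})$ is a $\sigma$-process whenever $Ch\le\sigma\le1$, where $C$ depends only on a bound for $\|F\|_{C^1}$.\\
b) For every admissible process and every $\sigma\in(0,1]$, there is a $\sigma$-process with the same endpoints and length at most $C\sigma^{-n}$, where $C$ depends only on a bound for $\|F\|$.
\end{lemma}

\begin{proof}
a) Traverse each side with $\Delta_i\neq0$ in time $\ell(\Delta_i)$, with control $\Delta_i/\ell(\Delta_i)$. Then $|\dot y-F(y)\alpha|=O(h)$, and $|y|\le L+h$ by convexity.

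b) Put $\varrho=\sigma/(3+3\|F\|)$. Divide $B$ into at most $Q$ cells of diameter at most $\varrho$, where $Q$ is an integer with $T/\varrho\le Q\le C\varrho^{-n}$. If $S\le2Q+1$ there is nothing to prove. Otherwise, cut the process into arcs of length one and a last shorter arc. Each arc ends in the cell in which the next one starts.

Suppose that there are more than $2Q$ unit arcs. Among those numbered $2,\dots,Q+2$, two arcs $i<j$ start in the same cell. Delete the arcs $i,\dots,j-1$. This preserves the endpoints, and each arc still ends in the cell in which the next one starts. Repeating, we are left with between $Q+1$ and $2Q$ unit arcs.

Let $T'\le T$ be the integral of $\alpha^0$ over the deleted arcs. After each of the first $Q$ arcs insert a pause of length $T'/Q\le\varrho$, on which $y$ is constant and $\alpha=(1,\bar u,0)$. The integral of $\alpha^0$ is again $T$, and the length is at most $2Q+1+T$. An interval of length one meets at most two junctions. Each contributes at most $(1+\|F\|)\varrho=\sigma/3$ to the error.
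\end{proof}

\section{Consistent Approximations}

We first correct an error on one interval of length one. The correction may have size $\sqrt\delta$, but it violates the constraints only by $O(\delta)$. For $\rho>0$, put
$$
A_\rho=\{\beta=(\beta^0,\beta^0u,w):\beta^0\ge0,\ \dist(u,U)\le\rho,\ \dist(w,K)\le\rho,\ \tfrac12\le\ell(\beta)\le2\}.
$$
In this section $F$ is nondegenerate, and $Y$ is always the field built from this $F$.

\begin{lemma}\label{cover}
There are $c_0\in(0,1)$ and $C_0>0$ with the following property. Let $\|G-F\|_{C^3}\le c_0$, $0<\delta\le c_0$ and $\alpha:[0,1]\to A$. Let $y$ solve $\dot y=(G+\delta Y)(y)\alpha$ with $|y|\le L+\delta$, and let $|\zeta-y(1)|\le c_0\delta$. Then there is a control $\beta:[0,1]\to A_{C_0\delta}$ with $\int_0^1\beta^0=\int_0^1\alpha^0$ such that the solution of $\dot x=G(x)\beta$, $x(0)=y(0)$, satisfies
$$
x(1)=\zeta,\qquad |x(s)|\le L+C_0\delta\quad\text{for all }s .
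$$
\end{lemma}

\begin{proof}
Suppose that the statement fails for $c_0=1/k$ and $C_0=k$, with data $G_k,\delta_k,\alpha_k,y_k,\zeta_k$. Write $\alpha_k=\sum_i\omega_{ki}a_i$ with measurable weights. Let $x_k$ be the trajectory of $G_k$ with control $\alpha_k$ from $y_k(0)$. Then $\sup|x_k-y_k|=O(\delta_k)$.

Along a subsequence, $\omega_k\to\omega$ weakly$^*$ and $x_k\to x$ uniformly, where $(x,\omega)$ is a weighted arc of $F$. Denote the objects of Section 3.2 by $\Phi_k,\LL_k,\QQ_k$ for $x_k$, and by $\Phi,\LL,\QQ$ for $x$. By the Arzel\`a--Ascoli theorem and uniqueness, $\Phi_k\to\Phi$ uniformly. In the same way, if $v_k\to v$ weakly$^*$, the linearized trajectories converge uniformly. Hence
\begin{equation}\label{weak}
\LL_kv_k\to\LL v,\qquad \QQ_k(v_k)\to\QQ(v).
\end{equation}
Also,
$$
\frac{\zeta_k-x_k(1)}{\delta_k}\to z_*:=\int_0^1\Phi Y\alpha\,ds .
$$

\noindent{\it Step 1: a cone of directions.}
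Let $\mathcal T$ be the convex cone generated by vectors of two kinds. Those of the first kind are $\LL v'$, where $v'=(0,\alpha^0\psi,\psi')$ and $\psi,\psi'$ are bounded and measurable. Those of the second kind are
\begin{equation}\label{gen}
\Phi(s_0)[F\beta,F\beta'](x(s_0))\qquad\text{and}\qquad\Phi(s_0)[F\beta,[F\beta,F\alpha(s_0)]](x(s_0)),
\end{equation}
where $s_0\in(0,1)$ is a Lebesgue point of $\omega$ with $|x(s_0)|<L$, and $\beta,\beta'\in\mathcal A(s_0)$.

If $p\ne0$ is nonnegative on $\mathcal T$, then $p\Phi(s)$ is a critical covector, so $pz_*>0$. By separation, $z_*$ is interior to $\mathcal T$, and hence to a simplex with vertices in $\mathcal T$. Barycentric coordinates give finitely many generators $z_j$, a number $\kappa>0$ and continuous functions $t_j\ge0$ such that
\begin{equation}\label{bary}
z=\sum_jt_j(z)z_j\qquad\text{for }|z-z_*|\le\kappa .
\end{equation}
Fix $\varepsilon>0$ with $\varepsilon\sum_jt_j(z)\le\kappa/4$ on this ball.

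\smallskip
\noindent{\it Step 2: variations of the limit arc.}
Let $z_j$ be one of the vectors \eqref{gen}. The set $E=\{s:\omega_i(s)\ge\omega_i(s_0)/2\text{ for all }i\}$ has density one at $s_0$. Let $\vartheta(s)$ be the measure of $E\cap[s_0,s]$, with $\vartheta(s)=0$ for $s\le s_0$. For small $\varrho>0$ and $c\in\R^{n+2}$, put
$$
\gamma_c(s)=\sum_{l=1}^{n+2}c_l\,b\big(\vartheta(s)/\varrho-l\big),
$$
where $b:\R\to\mathcal A(s_0)$ is smooth and supported in $(0,1)$. For the first vector in \eqref{gen}, take $b=b_1\beta+b_2\beta'$ with $\int(b_1\dot b_2-b_2\dot b_1)=2$. For the second, take $b=\varrho^{-1/2}b_0\beta$ with $\int b_0^2=2$.

The summands have disjoint supports, contained in $I_j=[s_0+\varrho,s_0+(n+4)\varrho]$. We apply Lemma \ref{goh} with $|c|=1$ and let $\varrho\to0$. In both cases $\|\gamma_c\|_{L^1}\to0$. In the first case, the term with $[Z,Z']$ tends to $z_j$ and the other term is $O(\varrho)$. In the second case $[Z,Z']=0$, and the other term tends to $z_j$, because $s_0$ is a Lebesgue point of $\alpha$ and a density point of $E$. So, for small $\varrho$,
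$$
|\QQ(\dot\gamma_c)-z_j|\le\varepsilon/2\qquad\text{for all }|c|=1 .
$$
Choosing the numbers $\varrho$ for the different generators successively small enough, we make the intervals $I_j$ disjoint, with $|x|<L$ on each of them.

The derivative $\dot\gamma_c$ takes values in $\mathcal A(s_0)$ and vanishes almost everywhere outside $E$. Hence $\dot\gamma_c=\sum_i\omega_i\varphi_{c,i}a_i$, where the functions $\varphi_{c,i}$ are bounded, supported in $I_j$ and linear in $c$.

\smallskip
\noindent{\it Step 3: variations of $x_k$.}
Put $v_{k,c}=\sum_i\omega_{ki}\varphi_{c,i}a_i$. By \eqref{weak}, the quadratic maps $c\mapsto\QQ_k(v_{k,c})$ converge to $c\mapsto\QQ(\dot\gamma_c)$, and so they converge uniformly on the unit sphere. The $n+1$ linear equations
$$
\LL_kv_{k,c}=0,\qquad \int_0^1v_{k,c}^0\,ds=0
$$
have a solution with $|c|=1$. Call the resulting variation $v_{kj}$. For large $k$ we have $|\QQ_k(v_{kj})-z_j|\le\varepsilon$. Since $\LL_kv_{kj}=0$, the linearized trajectory of $v_{kj}$ vanishes outside $I_j$. In particular, $\QQ_k$ has no cross terms between different $v_{kj}$.

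For a generator $z_j$ of the first kind, given by $\psi_j,\psi_j'$, put $v'_{kj}=(0,\alpha_k^0\psi_j,\psi_j')$. Then $\LL_kv'_{kj}\to z_j$. For $|z-z_*|\le\kappa$, define
$$
\beta_{k,z}=\alpha_k+\sum_{\text{second kind}}\sqrt{\delta_kt_j(z)}\;v_{kj}+\delta_k\sum_{\text{first kind}}t_j(z)v'_{kj}.
$$
The first two terms together have the form $\sum_i\omega_{ki}(1+O(\sqrt{\delta_k}))a_i$. For large $k$ this lies in $\KK$, and its component of index $0$ is at least $\alpha_k^0/2$. So $\beta_{k,z}$ takes values in $A_{C\delta_k}$, with $C$ independent of $k$ and $z$. Also $\int\beta^0_{k,z}=\int\alpha_k^0$.

The trajectory $x_{k,z}$ of $\beta_{k,z}$ differs from $x_k$ by $O(\delta_k)$ outside the intervals $I_j$. On these intervals it differs by $O(\sqrt{\delta_k})$, and so it lies in $B$ for large $k$. Thus $|x_{k,z}|\le L+C\delta_k$ on $[0,1]$.

By \eqref{taylor} and \eqref{bary}, the continuous map $z\mapsto(x_{k,z}(1)-x_k(1))/\delta_k$ is within $\kappa/2$ of the identity for large $k$. By Brouwer's theorem its image contains the ball of radius $\kappa/2$ about $z_*$. Hence $x_{k,z}(1)=\zeta_k$ for some $z$. For large $k>C$ this contradicts the choice of the data.
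\end{proof}

We now iterate this correction, and we pay for the violation of the constraints with a change of the data.

\begin{theorem}\label{shadow}
Suppose that Assumption \ref{A} holds and that $F$ is nondegenerate. There are a convex open neighbourhood $\mathcal U$ of $F$, a nonempty open set $\mathcal P\subset\XX$ bounded for $\|\cdot\|$, and constants $C,\sigma_0>0$ with the following property. Let $G\in\mathcal U$, $P\in\mathcal P$ and $0<\sigma\le\sigma_0$. Let $(y,\alpha)$ be a $\sigma$-process of $G+\sigma P$, of any length $S$. Then:\\
a) $G$ has an admissible process of length at most $3S$;\\
b) for $h\le\sigma$ and $N\ge C(S+1)/h$, the problem $(P_{rep}^{h,N})$ for $G$ has a feasible point.\\
In both cases the states can be taken in the interior of $B$, with endpoints within $C\sigma$ of $y(0)$ and $y(S)$.
\end{theorem}

\begin{proof}
Put $\delta=\Lambda\sigma$, where $\Lambda\ge1$ will depend only on $F$, and
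$$
\rho=C_0\delta+\sigma,\qquad \eta=2\rho/\rho_0=:\Lambda'\sigma .
$$
Define the affine map $\Psi x=(1-\eta)x+\eta\bar x$ and the linear map
$$
R\beta=(0,\ \beta^0\bar u-b,\ \ell(\beta)\bar w),\qquad \beta=(\beta^0,b,w).
$$
For small $\sigma$, the choice of $\rho_0$ and convexity give
\begin{equation}\label{shrink}
\Psi\mathcal C\subset\mathcal C,\qquad |\Psi x|<L\ \text{ if }|x|\le L+\rho,\qquad (I+\eta R)A_\rho\subset\KK\cap\{\ell\le3\}.
\end{equation}
The map $I+\eta R$ preserves $\beta^0$. Put
$$
\tilde G(x)=(1-\eta)^{-1}G(\Psi x)(I+\eta R).
$$
If $\dot x=\tilde G(x)\beta$, then $\Psi x$ is a trajectory of $G$ with control $(I+\eta R)\beta$. Since $\Psi$ is affine, the same holds for Euler sequences. By \eqref{shrink}, it is enough to construct trajectories of $\tilde G$ that start at $y(0)$, have controls in $A_\rho$ with $\int\beta^0=T$, satisfy $|x|\le L+\rho$, and end within $O(\sigma)$ of $y(S)$.

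Define
$$
P_0(x)=\Lambda Y(x)+\Lambda'\big(F(x)-DF(x)(x-\bar x)+F(x)R\big),
$$
and let $\mathcal P=\{P\in\XX:\|P-P_0\|<1\}$. Let $\mathcal U$ be a small $C^4$-ball about $F$, and let $\sigma_0$ be small; both are chosen after $\Lambda$. Expanding $\tilde G$ in $\eta$, we get
$$
\|\tilde G-F\|_{C^3}\le c_0,\qquad \|(G+\sigma P)-(\tilde G+\delta Y)\|\le2\sigma .
$$
So $y$ satisfies the dynamics $\tilde G+\delta Y$ with error less than $3\sigma$ on every interval of length at most one.

Let $j\le S$ be a nonnegative integer, and let $|\xi-y(j)|\le\sigma$. Consider the trajectories from $\xi$ with control $\alpha$ on $[j,j+1]\cap[0,S]$. By Gronwall's inequality, that of $\tilde G+\delta Y$ stays within $C_1\sigma$ of $y$, and that of $\tilde G$ stays within $C_2\delta$ of $y$. The constants $C_1$ and $C_2$ depend only on $F$. We choose $\Lambda=(C_1+1)/c_0$, and we may suppose that $C_0\ge C_2+1$. If $j+1\le S$, Lemma \ref{cover} gives a control with values in $A_\rho$ that steers $\tilde G$ from $\xi$ to $y(j+1)$. It keeps $|x|\le L+C_0\delta$ and does not change the integral of $\alpha^0$.

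a) Start at $y(0)$ and use these controls on the successive unit intervals. On the last, shorter interval use $\alpha$ itself. The resulting trajectory has the required properties. The bound on the length follows from $\ell\le3$ in \eqref{shrink}.

b) Proceed in the same way. On each interval, after choosing the control $\beta$, divide the interval into $\nu$ equal parts and take Euler steps whose increments are the integrals of $\beta$ over these parts. On that one interval, the nodes differ from the exact trajectory by at most $C_3/\nu$, where $C_3\ge3$ depends only on $F$. Take $\nu=\lceil C_3/h\rceil$. Then the error is at most $h\le\sigma$, and the nodes satisfy $|x|\le L+\rho$. At the end of a unit interval the node is within $\sigma$ of $y(j+1)$, so it can be used as the next $\xi$. By \eqref{shrink} and convexity, the transformed increments lie in $\KK$ and have $\ell\le3/\nu\le h$. There are at most $\nu(S+1)$ of them, and we complete the sequence with zero increments.
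\end{proof}

The next theorem places the discrete value between two exact values.

\begin{theorem}\label{sandwich}
In the setting of Theorem \ref{shadow}, fix $G\in\mathcal U$ and $P\in\mathcal P$. Put $G_\lambda=G+\lambda P$ and $I=\{\lambda:G_\lambda\in\mathcal U\}$. There is a constant $C_*$ such that:\\
a) the function $\varphi(\lambda)=V(G_\lambda)+C_*\lambda$ is nondecreasing on the interval $I$;\\
b) if $\sigma:=C_*(h+(Nh)^{-1/n})\le\sigma_0$, where $N\le\infty$, and $\lambda\pm\sigma\in I$, then
\begin{equation}\label{sand}
|V_{h,N}(G_\lambda)-V(G_\lambda)|\le\varphi(\lambda+\sigma)-\varphi(\lambda-\sigma);
\end{equation}
c) for all but countably many $\lambda\in I$, the problems $(P_{rep}^{h,N})$ for $G_\lambda$ are consistent with $(P_{rep})$ as $h\to0$ and $Nh\to\infty$.
\end{theorem}

\begin{proof}
We take $C_*$ large, in terms of the constants of Lemma \ref{short} and Theorem \ref{shadow} and the Lipschitz constant of $f^0$. Each comparison of values below is trivial when the problem on its right-hand side is infeasible.

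a) An admissible process is a $\sigma$-process for every $\sigma$. So Theorem \ref{shadow} a) gives $V(G_\lambda)\le V(G_{\lambda+\sigma})+C_*\sigma$ for $0<\sigma\le\sigma_0$.

b) By Lemma \ref{short} a), feasible Euler polygons of $G_\lambda$ are $\sigma$-processes of $G_{\lambda-\sigma}+\sigma P$. Hence
$$
V(G_{\lambda-\sigma})\le V_{h,N}(G_\lambda)+C_*\sigma .
$$
Conversely, Lemma \ref{short} b) turns an admissible process of $G_{\lambda+\sigma}$ into a $\sigma$-process with the same endpoints and length $O(\sigma^{-n})$. Since $h\le\sigma$ and $Nh\ge C_*^n\sigma^{-n}$, Theorem \ref{shadow} b) applies and gives
$$
V_{h,N}(G_\lambda)\le V(G_{\lambda+\sigma})+C_*\sigma .
$$
So $V_{h,N}(G_\lambda)+C_*\lambda$ and $\varphi(\lambda)$ both lie between $\varphi(\lambda-\sigma)$ and $\varphi(\lambda+\sigma)$.

c) By \eqref{sand}, the values converge at every continuity point of $\varphi$. The sets $\mathcal U$ and $\mathcal P$ do not depend on the cost. Apply this to the countably many costs $|\cdot-z|$, with $z\in\R^{2n}$ rational.
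\end{proof}

\section{Bounds on Approximation Errors}

We can now prove the main result.

\begin{theorem}\label{main}
Suppose that Assumption \ref{A} holds. For almost all $F\in\XX$, the problems $(P_{rep}^{h,N})$ are consistent with $(P_{rep})$ as $h\to0$ and $Nh\to\infty$. Moreover, for almost all $F$ there is a constant $C_F$ with the following properties.\\
a) For all $0<h\le1$ and $1\le N\le\infty$,
$$
|V_{h,N}(F)-V(F)|\le C_F\big(h+(Nh)^{-1/n}\big).
$$
b) If $(P_{rep})$ has a solution, then $|V_{h,N}(F)-V(F)|\le C_Fh$ whenever $0<h\le1$ and $Nh\ge C_F$.\\
c) If $(P_{rep})$ is feasible and $0<\varepsilon\le1$, there is an admissible process in the interior of $B$ with cost at most $V(F)+\varepsilon$ and mass $\|\mu\|\le C_F\varepsilon^{-n}$. If $T>0$, the measure $\mu$ can be taken absolutely continuous.
\end{theorem}

\begin{proof}
Fix a Gaussian measure $\mathbb P$ with full support. By Theorem \ref{generic} and the separability of $\XX$, countably many of the neighbourhoods $\mathcal U$ cover a set of probability one. It suffices to work in one of them. Since $\mathcal P$ is open, we can choose a nonzero $P\in\mathcal P\cap\mathcal H$.

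For $r\in\mathbb N$, let $\mathcal M_r$ be the Borel set $\{G:V^r(G)=V(G)\}$. We claim that $\mathbb P$-almost every $G\in\mathcal U$ satisfies
\begin{equation}\label{lip}
V(G+\lambda P)-V(G)=O(|\lambda|)\qquad\text{as }\lambda\to0,
\end{equation}
and, for every $r$ such that $G\in\mathcal M_r$,
\begin{equation}\label{dens}
0\text{ is a density point of }\{\lambda:G+\lambda P\in\mathcal M_r\}.
\end{equation}
By Theorem \ref{sandwich} a), it is enough to test \eqref{lip} at $\lambda=\pm1/j$, $j\in\mathbb N$. Likewise, \eqref{dens} can be tested on the intervals $[-1/j,1/j]$. So the exceptional set is Borel. It meets each line parallel to $P$ in a null set, by Lebesgue's theorems on monotone functions and on density points. Lemma \ref{fubini} proves the claim. Fix such a $G$.

a) If $h+(Nh)^{-1/n}$ is small, use \eqref{sand} at $\lambda=0$ together with \eqref{lip}. Otherwise the bound holds with a larger constant, since all values lie in $[-M,M]$. Consistency follows by applying a) to the costs $|\cdot-z|$, with $z$ rational.

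b) Here $G\in\mathcal M_r$ for some $r$, and we may suppose that $h$ is small. By \eqref{dens}, there is $\sigma\in[h,2h]$ with $G+\sigma P\in\mathcal M_r$. By \eqref{lip}, the problem for $G+\sigma P$ is feasible, so it has a solution of length at most $r$. For $Nh\ge C(r+1)$, Theorem \ref{shadow} b) and \eqref{lip} give
$$
V_{h,N}(G)\le V(G+\sigma P)+O(\sigma)\le V(G)+O(h).
$$
On the other hand, $V_{h,N}(G)\ge V_{h,\infty}(G)\ge V(G)-O(h)$ by a).

c) For small $\sigma$, \eqref{lip} gives an admissible process of $G+\sigma P$ with cost at most $V(G)+O(\sigma)$. Apply Lemma \ref{short} b) and then Theorem \ref{shadow} a). We obtain an admissible process of $G$ in the interior of $B$, with cost at most $V(G)+O(\sigma)$ and length $S=O(\sigma^{-n})$. Take $\sigma$ to be a small multiple of $\varepsilon$.

If $T>0$, replace its control $\alpha$ by $(1-t)\alpha+t(T/S)(1,\bar u,0)$, with $t>0$ small. The trajectory stays in the interior of $B$, the cost changes arbitrarily little, and the mass does not increase. Now $\dot\theta$ is bounded away from zero, so $\mu$ is absolutely continuous.
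\end{proof}

\begin{obs}
The choice $h=N^{-1/(n+1)}$ in a) gives the error $O(N^{-1/(n+1)})$, whether or not a solution exists. In b), the choice $h=S_*/N$ with a fixed $S_*\ge C_F$ gives $O(1/N)$. There is also a bound in the mean. Integrating \eqref{sand} over a compact interval $I_0\subset I$ and using the monotonicity of $\varphi$, we get
$$
\int_{I_0}|V_{h,N}(G_\lambda)-V(G_\lambda)|\,d\lambda=O\big(h+(Nh)^{-1/n}\big).
$$
\end{obs}

\begin{obs}
The order in $h$ cannot be improved. Take $n=1$, $m=0$, $K=\R^2_+$, $T=1$, $L=4$, $\mathcal C=\{1\}$ and the cost $x(T)$. Let $F$ be any system $C^1$-close to $f(x)=x$, $g_1=g_2=1$, and put $\Gamma(y)=\int_1^ydx/f(x)$. Along every admissible process, $y\ge1$ and $\Gamma(y)-\theta$ is nondecreasing. So $\mu=0$ is optimal and $\Gamma(V)=1$.

Take Euler steps of length $h=1/j$ without impulses. Since $f'\ge1/2$, each step increases $\Gamma$ by at most $h-ch^2$, with $c>0$. Hence $V_{h,N}\le V-c'h$ for all $N\ge j$, with $c'>0$. This holds on an open set of data, which has positive measure for every Gaussian measure with full support.
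\end{obs}

\begin{obs}
The exceptional set cannot be removed. Take $n=2$, $m=0$, $K=\R^2_+$, $f=0$, $g_1=-g_2=(-x_2,x_1)$, $\mathcal C=\{(1,0)\}$, $L=2$ and the cost $-|x(T)|$. Every process stays on the unit circle, so $V=-1$. An Euler step of length $h$ along $g_1$ multiplies $|y|^2$ by $1+h^2$. Therefore $V_{h,N}\to-2$ whenever $h\to0$ and $Nh^2\to\infty$.
\end{obs}

\section{Conclusions}

Under Assumption \ref{A} and for almost all vector fields, Euler's method computes the optimal value of the state constrained impulsive problem to first order in the step length, provided that enough steps are allowed. A number of steps of order $h^{-n-1}$ suffices, and of order $h^{-1}$ if a solution exists. The reason is that discretization errors, however long they accumulate, are dominated by a proportional shift of the data in a direction along which the value is monotone up to a linear term.

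The proof uses the finitely many vertices of the control sets and the presence of two impulsive channels. It does not cover curved control sets or a scalar measure. The best exponent in the bound for the mass also remains to be found.

\begin{thebibliography}{99}

\bibitem{AS} A. A. Agrachev and Yu. L. Sachkov, {\it Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{Bog} V. I. Bogachev, {\it Gaussian Measures}, American Mathematical Society, 1998.

\bibitem{BC} C. Bonatti and S. Crovisier, {\it R\'ecurrence et g\'en\'ericit\'e}, Invent. Math., 158 (2004), pp. 33--104.

\bibitem{BK} B. Bonnard and I. Kupka, {\it Generic properties of singular trajectories}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 14 (1997), pp. 167--186.

\bibitem{BW} J. M. Borwein and X. Wang, {\it Cone-monotone functions: differentiability and continuity}, Canad. J. Math., 57 (2005), pp. 961--982.

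\bibitem{BR} A. Bressan and F. Rampazzo, {\it On differential systems with vector-valued impulsive controls}, Boll. Un. Mat. Ital. B (7), 2 (1988), pp. 641--656.

\bibitem{CF} F. Camilli and M. Falcone, {\it Approximation of control problems involving ordinary and impulsive controls}, ESAIM Control Optim. Calc. Var., 4 (1999), pp. 159--176.

\bibitem{CJT} Y. Chitour, F. Jean and E. Tr\'elat, {\it Singular trajectories of control-affine systems}, SIAM J. Control Optim., 47 (2008), pp. 1078--1095.

\bibitem{CK} F. Colonius and W. Kliemann, {\it The Dynamics of Control}, Birkh\"auser, 2000.

\bibitem{DH} A. L. Dontchev and W. W. Hager, {\it The Euler approximation in state constrained optimal control}, Math. Comp., 70 (2001), pp. 173--203.

\bibitem{FM} G. Fusco and M. Motta, {\it No infimum gap and normality in optimal impulsive control under state constraints}, arXiv:2011.07853.

\bibitem{GS} M. Guerra and A. Sarychev, {\it Measuring singularity of generalized minimizers for control-affine problems}, arXiv:0809.2363.

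\bibitem{MPR} M. Motta, M. Palladino and F. Rampazzo, {\it Minimizers that are not impulsive minimizers and higher order abnormality}, arXiv:2603.11302.

\bibitem{MS} M. Motta and C. Sartori, {\it Unbounded variation and solutions of impulsive control systems}, arXiv:1705.01724.

\bibitem{Polak} E. Polak, {\it Optimization: Algorithms and Consistent Approximations}, Springer, 1997.

\bibitem{PSS} D. Porto, G. N. Silva and H. H. M. Silva, {\it Consistent approximations to impulsive optimal control problems}, arXiv:1605.03627.

\bibitem{SV} G. N. Silva and R. B. Vinter, {\it Measure driven differential inclusions}, J. Math. Anal. Appl., 202 (1996), pp. 727--746.

\bibitem{WZ} P. R. Wolenski and S. \v{Z}abi\'c, {\it A sampling method and approximation results for impulsive systems}, SIAM J. Control Optim., 46 (2007), pp. 983--998.

\end{thebibliography}

\end{document}
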